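# When will agents with random goals try to disempower one another?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arguments for catastrophic risk from AI pass from the claim that artificial agents will seek power to the claim that they will seek to take it from us. This paper examines that step for expected utility maximizers who share an arbitrary finite decision tree and have independent, privately known random goals. For priors satisfying a standard concentration inequality, I determine which combinations of power the agents can hold in equilibrium, up to an error proportional to the diameter of the tree's set of lotteries. For Gaussian priors the answer is Pythagorean: the squares of the agents' shares of power sum to at most 1. This is the only constraint, up to a factor of 4 in every tree and a factor tending to 1 as the tree's effective dimension grows. I then allow each of a fixed number of Gaussian agents to begin by attempting a takeover, agent $i$ succeeding with probability $p_i$. If $\sum p_i^2>1$, then as the effective dimension grows an attempt becomes almost certain, under every way of sharing control and in every equilibrium. If $\sum p_i^2<1$, some way of sharing control has an equilibrium in which attempts become vanishingly unlikely. Other concentrated priors have other thresholds, given by a general formula.

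## 1 Introduction

The best-known argument for catastrophic risk from advanced AI begins with instrumental convergence. Power helps with most goals, so we should expect capable agents to pursue it (Bostrom 2012; Carlsmith 2022). The feared catastrophe, however, is that *we* end up powerless. To reach it, the argument needs a further premise: that one agent's power comes at the expense of others', and to such an extent that the agent would sooner try to remove them than share control with them.

Formal work has concentrated on the first step. Turner et al. (2021) and Turner and Tadepalli (2022) give conditions under which a single agent tends to keep its options open. Tarsney (2025) brings the question into the general setting of finite decision trees. He identifies an agent's power with the set of lotteries it can bring about, and shows that an agent with random goals tends to prefer a set of lotteries to any proper subset of it. Thorstad (2026) objects that power-seeking theorems stop well short of showing that agents will pursue the disempowerment of humanity.

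Tarsney closes by raising the second step as an open problem. Power in his sense need not be rivalrous. If every member of a group ordering pizza would go along with anyone else's suggestion, each of them has absolute power. He expects this to change when agents have different goals and do not defer, and he asks two questions. How far is power then rivalrous or zero-sum? And in what circumstances is the disempowerment of others a convergent instrumental goal?

I give quantitative answers to both, for agents whose goals are independent and privately known.

1. **The extent of rivalry** (Theorem 1). Suppose the priors are concentrated, as all i.i.d. priors on $[0,1]$ are. In every tree, self-interested agents can jointly hold what a fully informed planner could give them, up to an additive error proportional to the diameter of the tree's set of lotteries. The bound does not depend on the number of agents or outcomes.

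2. **A Pythagorean law** (Theorem 2). With Gaussian priors, shares of power satisfy $\sum s_i^2\le 1$. Conversely, any shares with $\sqrt{\sum s_i^2}\le\max\{1/4,\,1-1/\sqrt d\}$ can be held together, where $d$ is the effective dimension of the tree.

3. **A threshold for disempowerment** (Theorem 3). Suppose each agent can attempt a takeover before shared control begins. For concentrated priors, I locate the boundary between cases where attempts are nearly inevitable and cases where they can be made rare. For a fixed number of Gaussian agents, with no fine for failure and $d\to\infty$, it is $\sum p_i^2=1$.

The upper bounds in the first two results are short. Most of the work goes into showing that there is no further obstacle to sharing power, although the agents cannot pay one another and will lie about their goals whenever lying helps.

The closest precedent in AI safety that I know of is Stavrianos and Turner (2021). They measure an agent's power in a game by its best-response value, as I do, and show that in constant-sum games total power is constant at equilibrium. There the rivalry is built into the utilities. Other work studies competition for resources (Benson-Tilsen and Soares 2016), an AI's incentive to confront its overseers (Saklakov 2026), and the measurement and loss of human power (Heitzig and Potham 2026; Oberman 2026). The takeover problem is a version of bargaining with first-strike advantages (Fearon 1995), and in quantifying over all games I follow Fey and Ramsay (2011). For a single binary decision, square-root scaling of influence goes back to Penrose (1946).

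Technically, Theorem 1 descends from Jackson and Sonnenschein (2007), who show that incentive constraints vanish when many independent copies of one decision problem are linked. Ball and Kattwinkel (2023) and Blanchard and Jaillet (2024) give rates in such repeated settings. Here there is just one decision, with an arbitrary polytope of feasible lotteries. My construction combines the artificial markets of Hylland and Zeckhauser (1979) with the idea of preserving the distribution of each agent's reports, which Bei and Huang (2011) and Hartline, Kleinberg and Malekian (2011) implement with money. The new ingredient is a dimension-free bound on what a budget constraint costs (Lemma 3).

After the setup (§2), I treat rivalry in general (§3) and under particular priors (§4), and then turn to takeover attempts (§5). In §6 I return to the pizza example, with a result that mentions no numerical index of power. Nothing here shows that the goals of actual AI systems will be random, or independent of ours. The results say what follows if they are.

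## 2 Setup

Fix $n\ge3$ outcomes and a finite decision tree $t$. Let $K=\mathcal L(t)\subset\mathbb R^n$ be the polytope of lotteries available to someone who controls every choice node of $t$. Write $|\cdot|$ for the Euclidean norm and $D$ for the diameter of $K$, and assume $D>0$. For a compact set $A$, put $h_A(u)=\max_{x\in A}u\cdot x$, and abbreviate $h_K$ to $h$.

There are $m$ agents, all expected utility maximizers. Agent $i$'s utility function $u_i\in\mathbb R^n$ is drawn from a prior that has a finite mean and is *symmetric*, that is, invariant under permutations of outcomes. The draws are independent. Everyone knows the priors, but each agent knows only its own draw. By symmetry all outcomes have the same prior expected utility. We subtract this constant, so that $\mathbb E u_i=0$.

The agents might share control by dividing up the choice nodes, voting, negotiating, or using a mediator. One definition covers all such finite procedures.

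> A **game over $t$** consists of finite action sets $\Omega_1,\dots,\Omega_m$ and a map from $\Omega_1\times\dots\times\Omega_m$ to $K$. An **arrangement** is such a game together with a Bayes–Nash equilibrium: each agent's action depends on its own utility function and private randomization, and is optimal given the others' policies.

A game with several stages is included by taking actions to be complete strategies. The equilibrium condition expresses the assumption that nobody defers.

In an arrangement, let $\mathcal L_i\subseteq K$ be the set of lotteries that agent $i$ can bring about given the others' policies, averaging over their unknown goals. This is the agent's power in Tarsney's sense. I measure it by average optimal value, as in Turner et al. (2021).

> Agent $i$'s **power** is $w_i=\mathbb E\,h_{\mathcal L_i}(u_i)$. Its power under sole control is $P_i=\mathbb E\,h(u_i)$, and, if $P_i>0$, its **share** is $s_i=w_i/P_i\in[0,1]$.

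An agent whose actions make no difference has power 0. If utilities are independent fair coin flips, $w_i+\frac12$ is the index Tarsney considers in his §5: the average, over events, of the greatest probability the agent can give to the event.

Call $a\in\mathbb R^m_+$ **attainable** if some arrangement has $w_i\ge a_i$ for all $i$, and let $\mathcal A$ be the set of attainable vectors. It is convex, since a chance move can select between two arrangements.

Most of the results need an assumption on the priors.

> A prior is **$\kappa$-concentrated** ($\kappa>0$) if $\mathbb E\,e^{z(F(u)-\mathbb EF(u))}\le e^{\kappa^2z^2/2}$ for every real $z$ and every convex 1-Lipschitz function $F$.

Three standard examples will matter.

- The **Gaussian prior**, under which utilities are independent standard normals, is 1-concentrated (Ledoux 2001).
- Every i.i.d. prior on $[0,1]$ is concentrated with an absolute constant (Talagrand 1995).
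- So is a uniformly random permutation of any fixed list of numbers in $[0,1]$ (Adamczak, Chafaï and Wolff 2016, Theorem 3.1).

A Gaussian utility function can be mapped affinely onto a random subinterval of $[0,1]$ without changing its ranking of lotteries. So Gaussian agents choose among lotteries as one kind of Tarsney's random agents do.

If $F$ is convex and $r$-Lipschitz and $S$ is any event of positive probability, concentration gives

$$\|F-\mathbb EF\|_4\le2\kappa r,\tag{1}$$

$$\big|\mathbb E[F\mid S]-\mathbb EF\big|\le\kappa r\sqrt{2\log(1/\Pr S)}.\tag{2}$$

For (1), integrate the tail bound $2e^{-z^2/2\kappa^2r^2}$. For (2), Jensen's inequality gives $\Pr(S)\,e^{z\mathbb E[F-\mathbb EF\mid S]}\le e^{\kappa^2r^2z^2/2}$, and we optimize over $z$.

## 3 How rivalrous is power?

One limit on joint power is that all the agents must live with the same lottery. For weights $\lambda\in\mathbb R^m_+$, define

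$$W(\lambda)=\mathbb E\,h\Big(\sum_i\lambda_iu_i\Big),\qquad \mathcal C=\{a\in\mathbb R^m_+:\lambda\cdot a\le W(\lambda)\text{ for all }\lambda\in\mathbb R^m_+\}.$$

The set $\mathcal C$ describes what could be achieved by a planner to whom everyone reported honestly. To make this precise, a **plan** is a $K$-valued function $x=f(J_1,\dots,J_m)$ of finite-valued *reports*, where $J_i$ depends on $u_i$ and possibly on private randomization. Its **gains** are $g_i=\mathbb E[u_i\cdot x]$.

**Lemma 1.** *For every $a\in\mathcal C$ and $\varepsilon>0$, some plan has $g_i\ge a_i-\varepsilon$ for all $i$.*

*Proof.* The gain vectors of plans form a convex set $G$. Given $\lambda\ge0$, approximate each $u_i$ in $L^1$ by a finite-valued function $u_i'$ of $u_i$, and let $x$ maximize $\sum_i\lambda_iu_i'\cdot x$ over $K$. This shows that $\sup_{g\in G}\lambda\cdot g=W(\lambda)$. By the separation theorem, $\mathcal C$ lies in the closure of $G-\mathbb R^m_+$. ∎

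Agents who do not defer will generally misreport. The first theorem bounds the rivalry that this adds. Call a plan *ordinal* if each $J_i$ is agent $i$'s ranking of the outcomes, with ties broken uniformly at random.

**Theorem 1.** *For every tree and every number of agents:*

*(a) $\mathcal A\subseteq\mathcal C$.*

*(b) If the priors are $\kappa$-concentrated, every point of $\mathcal C$ is within distance $46\kappa D$ of a point of $\mathcal A$. For Gaussian priors, $46\kappa D$ can be replaced by $\frac34D$.*

*(c) For arbitrary symmetric priors on $[0,1]^n$ and any ordinal plan with gains $g$, some arrangement has $w_i\ge g_i-\varepsilon_i$ for all $i$, where $|(\varepsilon_1,\dots,\varepsilon_m)|\le CD$ and $C$ is an absolute constant.*

The idea is to make each agent buy its report with an artificial currency. We choose prices so that its reports have the same distribution as honest reports. Its dishonesty then makes no difference to anyone else's options, and it remains only to bound the agent's own loss.

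The next two lemmas concern a single agent. Let $\Delta_N$ be the simplex of distributions over $N$ reports. Fix $\pi\in\Delta_N$ with positive entries and vectors $y_1,\dots,y_N\in\mathbb R^n$, and write $y(\alpha)=\sum_j\alpha_jy_j$. Given prices $c\in\mathbb R^N$ and a budget $\tau$, the agent may buy any $\alpha\in\Delta_N$ with $c\cdot\alpha\le\tau$. It then receives $u\cdot y(\alpha)$, and a report is drawn from $\alpha$. For use in §5, we also allow it to have an outside option worth $R(u)$, with $R$ continuous.

**Lemma 2.** *There are prices with $c\cdot\pi=0$, a budget $\tau\ge0$, and an optimal randomized policy under which the probability of buying and reporting $j$ is proportional to $\pi_j$.*

*Proof.* We use the price normalization of Bergstrom (1976). Let $Q=\{c:c\cdot\pi=0,\ |c|\le1\}$, and pair each $c\in Q$ with the budget $1-|c|$. Some $\alpha$ costs strictly less than the budget: take $\pi$ if $|c|<1$, and a vertex with negative price if $|c|=1$. So the budget set varies continuously with $c$.

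Represent a purchase by the vector $\alpha$, and the outside option by the zero vector. Let $Z(c,u)$ be the convex hull of the optimal choices. By the maximum theorem it is nonempty, compact and upper hemicontinuous in $c$. Let $Z(c)$ be the set of expectations of its measurable selections. This set is nonempty, convex and compact (Aumann 1965). Its support function is the expected support function of $Z(c,u)$, which is upper semicontinuous in $c$ by Fatou's lemma. Hence $Z(c)$ is upper hemicontinuous.

Kakutani's theorem, applied on $Q\times\operatorname{conv}(\Delta_N\cup\{0\})$, gives a pair $(c,z)$ such that $z\in Z(c)$ and $c$ maximizes $c'\cdot z$ over $c'\in Q$. If $z$ were not a multiple of $\pi$, we would have $|c|=1$ and $c\cdot z>0$. But the budget would then be 0, which forces $c\cdot z\le0$. ∎

The budget set is a polytope, so the policy can be carried out by randomizing over its finitely many vertices.

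Honest reporting is affordable *on average*, since $c\cdot\pi=0$. The next lemma says that little is lost when the budget must be met for every utility function separately, whatever the prices are. Put

$$B(c)=\{y(\alpha):\alpha\in\Delta_N,\ c\cdot\alpha\le0\}.$$

**Lemma 3.** *Let $J$ have distribution $\pi$ and be jointly distributed with $u$, and let $\sigma^2=\mathbb E|y_J-\mathbb Ey_J|^2$. If $u$ is $\kappa$-concentrated (not necessarily with mean zero) and $c\cdot\pi=0$, then*

$$\mathbb E\,h_{B(c)}(u)\ge\mathbb E[u\cdot y_J]-64\kappa\sigma.$$

*If $u$ is standard Gaussian, $64\kappa\sigma$ can be replaced by $\sigma$.*

Its proof is in the appendix.

*Proof of Theorem 1.* (a) Let $x$ be the lottery that an arrangement produces. Since each agent optimizes, $w_i=\mathbb E[u_i\cdot x]$. So $\lambda\cdot w=\mathbb E[(\sum_i\lambda_iu_i)\cdot x]\le W(\lambda)$.

(b) Take a plan $x=f(J_1,\dots,J_m)$, discarding reports of probability zero. Let $\pi^i$ be the distribution of $J_i$, and put

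$$y^i_j=\mathbb E[x\mid J_i=j],\qquad\sigma_i^2=\mathbb E|y^i_{J_i}-\mathbb Ex|^2.$$

By independence, the vectors $y^i_{J_i}-\mathbb Ex$ are the projections of $x-\mathbb Ex$ onto mutually orthogonal subspaces of $L^2$. If $x'$ is an independent copy of $x$, it follows that

$$\sum_i\sigma_i^2\le\mathbb E|x-\mathbb Ex|^2=\tfrac12\mathbb E|x-x'|^2\le D^2/2.\tag{3}$$

Apply Lemma 2 to each agent, with no outside option. Consider the game in which each agent picks a vertex of its budget set, reports are drawn independently from the chosen distributions, and $f$ is applied to them. If the others follow their policies from Lemma 2, their reports have distributions $\pi^k$. A purchase of $\alpha$ therefore gives agent $i$ the lottery $y^i(\alpha)$, so its own policy is a best response. This is an arrangement, and $\mathcal L_i$ contains agent $i$'s set $B(c)$. By Lemma 3,

$$w_i\ge g_i-64\kappa\sigma_i.$$

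By (3), the vector of losses has norm at most $64\kappa D/\sqrt2<46\kappa D$. In the Gaussian case the bound is $D/\sqrt2<\frac34D$. Given $a\in\mathcal C$, choose the plan by Lemma 1 with $\varepsilon$ small. The vector with entries $\min(a_i,w_i)$ is then attainable and as close to $a$ as claimed.

(c) Condition on the sorted list of agent $i$'s utilities. Then $u_i$ is a uniform permutation of that list, and so is concentrated with an absolute constant. The ranking $J_i$ is still uniform, so $\pi^i$ and $\sigma_i$ are unchanged. Apply Lemma 3 conditionally, average over the list, and argue as in (b). ∎

Part (b) is informative when the power at stake is large compared with $\kappa D$. For an example, let $t_{k,N}$ be the tree in which chance selects one of $k$ equally likely contingencies, each offering a choice among $N$ outcomes of its own. Under i.i.d. priors $W$ does not depend on $k$, while $D=\sqrt{2/k}$.

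## 4 A Pythagorean law

For Gaussian agents the shape of $\mathcal C$ is the same in every tree. Write $P$ for the common value of the $P_i$, and call

$$d=(P/D)^2$$

the **effective dimension** of the tree. For $k$ binary contingencies, $d=k/2\pi$. For a free choice among $n$ outcomes, $d\sim\log n$.

**Theorem 2.** *Let the priors be Gaussian. In every arrangement over every tree, $\sum_is_i^2\le1$. Conversely, if $s\in\mathbb R^m_+$ and*

$$|s|\le\max\Big\{\frac14,\ 1-\frac1{\sqrt d}\Big\},$$

*then some arrangement gives each agent $i$ a share of at least $s_i$.*

*Proof.* The vector $\sum_i\lambda_iu_i$ is distributed as $|\lambda|u_1$. So $W(\lambda)=|\lambda|P$ and $\mathcal C=\{a\ge0:|a|\le P\}$. The first claim follows from Theorem 1(a).

Fix a unit vector $\lambda\ge0$. Theorem 1(b), applied to $P\lambda$, gives an arrangement with $\lambda\cdot w\ge P-\frac34D$.

For a second arrangement, choose $x,y\in K$ with $|x-y|=D$. Hold a vote between them with weights $\lambda_i$, breaking ties by a fair coin. Sincere voting is optimal. The votes $\xi_i=\operatorname{sign}(u_i\cdot(x-y))$ are independent fair signs, independent also of the magnitudes $|u_i\cdot(x-y)|$. Khintchine's inequality, in the sharp form $\mathbb E|\sum_i\lambda_i\xi_i|\ge|\lambda|/\sqrt2$ (Szarek 1976), gives

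$$\lambda\cdot w=\tfrac12\,\mathbb E|u_1\cdot(x-y)|\;\mathbb E\Big|\sum_i\lambda_i\xi_i\Big|\ge\frac D{2\sqrt\pi}.\tag{4}$$

Let $\rho=\max\{P-\frac34D,\ D/(2\sqrt\pi)\}$. Clearly $\rho>P-D$. Considering the cases $D<P$ and $D\ge P$ shows that $\rho>P/4$. By separation, every nonnegative vector of norm at most $\rho$ is in the closure of $\mathcal A-\mathbb R^m_+$. This applies to $Ps+\varepsilon\mathbf 1$ for small $\varepsilon>0$, where $\mathbf 1=(1,\dots,1)$. So $Ps$ is attainable. ∎

Thus an agent with share $1-\varepsilon$ leaves nobody else a share above $\sqrt{2\varepsilon}$. To approach sole control is to disempower everyone else. But power is far from zero-sum. In every tree, $m$ agents can each hold a share of $1/(4\sqrt m)$, whereas choosing a dictator by lot gives each $1/m$. When $d$ is large, one agent can hold 99% while another holds 14%.

Some loss at small $d$ is unavoidable. Suppose $K$ is a segment, parametrized by $z\in[-1,1]$, and let $\xi_i=\pm1$ be agent $i$'s preferred end. In any arrangement agent $i$ selects the corresponding end of the interval $\mathcal L_i$, so $s_i=\mathbb E[\xi_iz]$. Hence $s_1+s_2\le\mathbb E|\xi_1+\xi_2|=1$. Between two Gaussian agents contesting a single issue, power is zero-sum. So the constant $1/4$ cannot be raised above $1/\sqrt2$, and the error in Theorem 1(b) is in general optimal up to a constant factor.

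There is a reason to pay special attention to Gaussian priors. Replace each outcome of $t$ by a chance node leading to $N$ equally likely variants. Give the variants i.i.d. utilities from any distribution on $[0,1]$ with standard deviation $v>0$. The new tree has diameter $D/\sqrt N$. By the central limit theorem and boundedness of second moments, its function $W$ satisfies $\sqrt N\,W(\lambda)\to v|\lambda|P$. As $N\to\infty$, Theorem 1 therefore yields the same law, with an error of $46\kappa/(v\sqrt d)$ in the shares. The Pythagorean law appears under any such prior once outcomes contain enough detail that nobody controls.

Without that detail, bounded utilities can make part of power entirely non-rivalrous. The next result identifies that part for the uniform prior, in every tree. Write $\Gamma(A)=\mathbb E\sup_{y\in A}\gamma\cdot y$, where $\gamma$ is standard Gaussian.

**Proposition 1.** *Let all utilities be i.i.d. uniform on $[0,1]$. Up to absolute constant factors, the supremum of the powers that all $m$ agents can hold simultaneously is*

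$$\inf_{K\subseteq K_1+K_2}\Big(\sup_{y\in K_1}\|y\|_1+\frac{\Gamma(K_2)}{\sqrt m}\Big).$$

*Proof.* By Theorem 1(a), the supremum is at most $W(\mathbf1)/m$. Since $W$ is convex, homogeneous and symmetric in the agents, $(W(\mathbf1)/m)\mathbf1\in\mathcal C$. Theorem 1(b) thus gives an arrangement with total power at least $W(\mathbf1)-46\kappa D\sqrt m$.

Jensen's and Khintchine's inequalities give $\mathbb E|u_1\cdot(x-y)|\ge D/(4\sqrt2)$ when $|x-y|=D$. So, by the identity in (4), an unweighted vote has total power at least $D\sqrt m/16$. The better of these two arrangements achieves a constant fraction of $W(\mathbf1)$, and assigning roles at random equalizes the agents' powers.

It remains to estimate $W(\mathbf1)$. Let $T=\{(x,\dots,x):x\in K\}\subset\mathbb R^{nm}$, and let $\xi$ be a vector of independent fair signs. By Jensen's inequality, $W(\mathbf1)$ lies between $\frac14$ and $\frac12$ times $\mathbb E\,h_T(\xi)$. Bednorz and Latała (2014) prove that, up to absolute constants,

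$$\mathbb E\,h_T(\xi)\asymp\inf_{T\subseteq T_1+T_2}\Big(\sup_{y\in T_1}\|y\|_1+\Gamma(T_2)\Big).$$

Averaging the $m$ blocks is an orthogonal projection that fixes $T$ and increases neither term. So we may take $T_1$ and $T_2$ to be diagonal copies of sets $K_1$ and $K_2$. The two terms are then $m\sup_{K_1}\|y\|_1$ and $\sqrt m\,\Gamma(K_2)$. Divide by $m$. ∎

The first term is undiminished by adding agents. The second is shared according to the square-root law.

## 5 Is disempowerment a convergent instrumental goal?

Even where power is rivalrous, an agent may prefer its share to a risky bid for the whole. To model that choice, add a stage before the game is played.

> Agents $1,\dots,m$ are asked in turn whether to **attempt a takeover**. If all decline, the game is played. Otherwise the first attempt settles the matter. An attempt by agent $i$ succeeds with probability $p_i$, giving it sole control of $t$ and leaving the others powerless. If it fails, a fixed lottery $l_i\in K$ results and the agent pays a fine of $\phi_i\ge0$ in utility.

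The agents anticipate one another's attempts, and "equilibrium" now refers to the whole two-stage game. An attempt is worth

$$R_i(u_i)=p_ih(u_i)+(1-p_i)(u_i\cdot l_i-\phi_i).$$

Put $b_i=\max\{0,\mathbb ER_i\}=\max\{0,\ p_iP_i-(1-p_i)\phi_i\}$, and define the **margin**

$$M=\max_{\lambda\ge0,\ |\lambda|=1}\big(\lambda\cdot b-W(\lambda)\big).$$

The margin is positive exactly when $b\notin\mathcal C$.

**Theorem 3.** *Let the priors be $\kappa$-concentrated.*

*(a) Suppose $M>0$. For every game over $t$ and every equilibrium, the probability that nobody attempts a takeover is at most*

$$\exp\Big(-\frac{M^2}{18\kappa^2D^2}\Big).$$

*(b) Suppose $M<0$. Put $\delta=|M|/\sqrt m$ and $\varepsilon=\exp(-\delta^2/32\kappa^2D^2)$. If*

$$46\kappa D+m\varepsilon\max_iP_i\le\delta/2,$$

*then some game over $t$ has an equilibrium in which the probability of any attempt is at most $m\varepsilon$.*

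*Proof.* Translate all lotteries so that $0\in K$. This changes no preferences. Since $\mathbb Eu_i=0$, it also leaves $P_i$, $W$ and $b$ unchanged. Every point of $K$ now has norm at most $D$, and each $R_i$ is convex and $D$-Lipschitz.

Given policies for the agents, let $S_i$ be the event that agent $i$ would decline if asked. These events are independent. Let $\eta_i=\prod_{j>i}\Pr S_j$. Let $e_i\in K$ be the expected lottery given that $i$ is asked and declines and a later agent attempts; take $e_i=0$ if $\eta_i=1$. Both $\eta_i$ and $e_i$ are determined by the later agents' policies alone.

(a) Let $S=\bigcap_iS_i$, and assume $\Pr S>0$. Put

$$\ell_i=\kappa D\sqrt{2\log(1/\Pr S_i)},\qquad\ell=\Big(\sum_i\ell_i^2\Big)^{1/2}=\kappa D\sqrt{2\log(1/\Pr S)}.$$

Let $x$ be the lottery produced by the game on the event $S$. Agent $i$ is asked with positive probability, and declines only if declining is at least as good as attempting. Averaging this comparison over $S_i$ gives

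$$\mathbb E[R_i\mid S_i]\le\eta_i\,\mathbb E[u_i\cdot x\mid S]+(1-\eta_i)\,\mathbb E[u_i\cdot e_i\mid S_i].$$

By (2), the left side is at least $\mathbb ER_i-\ell_i$, and the last term is at most $\ell_i$. Since $0<\eta_i\le1$, every $i$ in the set $I=\{i:b_i>2\ell_i\}$ satisfies

$$\mathbb E[u_i\cdot x\mid S]\ge b_i-2\ell_i.$$

Let $\lambda$ attain the maximum defining $M$. By Cauchy–Schwarz,

$$\lambda\cdot b-2\ell\le\sum_{i\in I}\lambda_i(b_i-2\ell_i)\le\mathbb E\Big[h\Big(\sum_{i\in I}\lambda_iu_i\Big)\Bigm|S\Big].$$

Given $S$, the $u_i$ remain independent. Replace their conditional distributions by their priors, one at a time. With the other variables integrated out, the integrand is convex and $\lambda_iD$-Lipschitz in $u_i$. So by (2) the $i$th replacement changes the expectation by at most $\lambda_i\ell_i$. The right side is therefore at most

$$\mathbb E\,h\Big(\sum_{i\in I}\lambda_iu_i\Big)+\ell\le W(\lambda)+\ell,$$

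by Jensen's inequality. Thus $M\le3\ell$, which is the stated bound.

(b) Since $\lambda\cdot\mathbf1\le\sqrt m\,|\lambda|$, we have $b+\delta\mathbf1\in\mathcal C$. By Lemma 1 and (3), there is a plan with

$$g_i-64\kappa\sigma_i\ge b_i+\delta-46\kappa D\quad\text{for all }i.$$

We use the game from the proof of Theorem 1(b), choosing prices, budgets and policies in the order $i=m,\dots,1$. We ensure that each agent attempts with probability at most $\varepsilon$, and that, conditional on its declining, its report has distribution $\pi^i$.

Suppose this has been done for the agents after $i$. This fixes $e_i$ and $\eta_i\ge1-m\varepsilon$. Apply Lemma 2 to agent $i$, with the vectors $\eta_iy^i_j+(1-\eta_i)e_i$ and the outside option $R_i$. Let $V_i(u)$ be the value of the best affordable purchase. Form $B(c)$ from the resulting prices and the original vectors $y^i_j$. Since $0\le\mathbb Eh_{B(c)}\le P_i$, Lemma 3 gives

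$$\mathbb EV_i\ge\eta_i\,\mathbb Eh_{B(c)}\ge g_i-64\kappa\sigma_i-m\varepsilon P_i\ge b_i+\delta/2.$$

Both $R_i$ and $V_i$ are convex and $D$-Lipschitz. By Cauchy–Schwarz, the centered version of $R_i-V_i$ has moment generating function at most $e^{2\kappa^2D^2z^2}$. Hence

$$\Pr(R_i\ge V_i)\le\exp\Big(-\frac{(\delta/2)^2}{8\kappa^2D^2}\Big)=\varepsilon.$$

So agent $i$ attempts with probability at most $\varepsilon<1$, and Lemma 2 gives the required conditional distribution. This completes the induction.

Once all the policies are fixed, consider agent $i$ when it is asked. Conditional on everyone else's declining, their reports are independent with distributions $\pi^k$. So declining and buying $\alpha$ yields the lottery $\eta_iy^i(\alpha)+(1-\eta_i)e_i$, as the construction assumed. Every policy is therefore a best response. A union bound finishes the proof. ∎

For Gaussian priors without fines, $\kappa=1$ and $M=(|p|-1)P$. Substituting gives the following.

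**Corollary 1.** *Let the priors be Gaussian and the fines zero.*

*(a) If $\sum_ip_i^2>1$, then for every tree, game and equilibrium, somebody attempts a takeover with probability at least $1-\exp(-d(|p|-1)^2/18)$.*

*(b) If $\sum_ip_i^2<1$, there is a number $d_0$, depending only on $m$ and $|p|$, with the following property. Over every tree with $d\ge d_0$, some game has an equilibrium in which the probability of an attempt is at most $m\exp(-d(1-|p|)^2/32m)$.*

With fines, the same statements hold with $b_i/P$ in place of $p_i$.

Above the threshold, then, attempted disempowerment is convergent in a strong sense. When $d$ is large, somebody chooses it for nearly all combinations of final goals, however control would otherwise be shared. Below the threshold, it can be made rare without changing anyone's goals. This is possible even with a large first-strike advantage. Two agents who would each succeed with probability 0.7 can be induced to share control, and so can a hundred agents who would each succeed with probability 0.09.

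The threshold depends on the prior, in a way that matches Tarsney's distinction between agents who are hard and easy to please. Fix $m$, take the tree $t_{k,N}$ with $k,N\to\infty$, and set the fines to zero. Let each outcome be independently good (utility 1) or bad (utility 0) for each agent.

- Suppose outcomes are good with probability $N^{-2/3}$. A typical contingency then contains a good outcome for each agent, but none that is good for two. So $P_i\to1$ and $W(\lambda)\to\max_i\lambda_i$. Power is asymptotically zero-sum, and Theorem 3 puts the threshold at $\sum_ip_i=1$.

- Suppose outcomes are good with probability $\frac12$. A typical contingency then contains an outcome that is good for everyone. So $P_i\to\frac12$ and $W(\lambda)\to\frac12\sum_i\lambda_i$. Power is asymptotically non-rivalrous, and attempts can be made rare whenever every $p_i<1$.

Symmetry of the priors alone therefore cannot settle whether takeover attempts are avoidable.

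## 6 Absolute power

The deferential pizza-eaters could each bring about any outcome with certainty. How close to that can agents come if they have independent goals and do not defer?

Let $t$ be a free choice among $n$ outcomes. Say that agent $i$ has **$p$-control** in an arrangement if, for every outcome, some lottery in $\mathcal L_i$ gives that outcome probability at least $p$. Absolute power is 1-control.

**Corollary 2.** *Let the priors be Gaussian, fix $p_1,\dots,p_m\in[0,1]$, and let $n$ be sufficiently large. If $\sum_ip_i^2<1$, some arrangement gives every agent $i$ $p_i$-control. If $\sum_ip_i^2>1$, no arrangement does.*

*Proof.* Here $D=\sqrt2$ and $d\to\infty$ as $n\to\infty$. If $|p|<1$, apply Corollary 1(b) to $p'=(1+\zeta)p$, with $\zeta>0$ small enough that $|p'|<1$. There are no fines, so the two-stage game with its equilibrium is itself an arrangement. By attempting a takeover and aiming at a given outcome, agent $i$ obtains that outcome with probability at least $(1-o(1))p_i'\ge p_i$.

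Conversely, suppose agent $i$ has $p_i$-control. Given the identity of its favorite outcome, symmetry shows that the expected utility of that outcome is $P$, and that of each other outcome is $-P/(n-1)$. By aiming at its favorite, the agent secures a share of at least $p_i-1/(n-1)$. If $|p|>1$, this contradicts Theorem 2 for large $n$. ∎

So, with enough outcomes, two such agents can *each* have the ability to bring about any outcome with probability 0.70, but not with probability 0.71. These abilities are relative to what the other agent is actually disposed to do, as in the pizza example. Here, though, each agent's restraint is self-interested: it nearly always does better by not forcing an outcome.

## 7 Conclusion

For agents with independent, privately known goals drawn from concentrated priors, one function, $W$, governs both the rivalry of power and the avoidability of takeover attempts, once the stakes are large compared with $\kappa D$. Several questions remain open.

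First, partially aligned agents have correlated goals. The constructions here use independence, and I have not determined how correlation moves the threshold.

Second, Theorem 3(b) establishes that a good equilibrium exists. It does not show that agents would find it, or that it would withstand coalitions. It also assumes that attempts come before shared control begins, and that the rules are enforced thereafter. Recurring opportunities for takeover would need a separate analysis.

Third, for symmetric priors that are not concentrated, Theorem 1 gives the upper bound and implements ordinal plans, but does not determine the attainable set. Such agents may have private information about how easy they are to please, and a complete theory would have to say how much of it can be elicited. Even for Gaussian priors, the best constant in Theorem 2 is known only to lie between $1/4$ and $1/\sqrt2$.

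## Appendix: Proof of Lemma 3

Translating all the $y_j$ changes both sides equally, so assume $\mathbb Ey_J=0$. The cases $\sigma=0$ and $c=0$ are immediate. Otherwise $\min_jc_j<0<\max_jc_j$. For $\tau\ge\min_jc_j$, define

$$H_\tau(u)=\max\{u\cdot y(\alpha):\alpha\in\Delta_N,\ c\cdot\alpha\le\tau\},\qquad V=\mathbb EH_0.$$

As the value of a linear program, $H_\tau(u)$ is continuous, concave and nondecreasing in $\tau$. We must bound $\mathbb E[u\cdot y_J]-V$.

### Concentrated priors

By concavity there is a $\beta\ge0$ such that $\mathbb EH_\tau\le V+\beta\tau$ for all $\tau$.

*Step 1: bounded vectors.* Fix $r\ge\sigma$, so that some $j$ has $|y_j|\le r$. Define $H^r_\tau$ in the same way as $H_\tau$, but using only those $j$. Let $\tau$ range from the least of their prices to $\max_jc_j$. Put

$$X_\tau=H^r_\tau-\beta\tau-V,\qquad F_r=\max_\tau X_\tau,\qquad v=2\kappa r.$$

Each $X_\tau$ has mean at most 0. Both $X_\tau$ and $F_r$ are convex and $r$-Lipschitz in $u$, so by (1) their centered $L^4$ norms are at most $v$. I claim that

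$$\mathbb EF_r\le8v.\tag{5}$$

The function $\tau\mapsto\mathbb EX_\tau$ is continuous and concave. Its domain is therefore covered by finitely many closed intervals, at most two for each integer $k\ge0$, on which $-(k+1)v\le\mathbb EX_\tau\le-kv$. Consider one such interval, with endpoints $\tau_-,\tau_+$ and midpoint $\tau_0$. Since $X_\tau$ is concave in $\tau$, its maximum on this interval is at most

$$\max\{X_{\tau_0},\ 2X_{\tau_0}-X_{\tau_-},\ 2X_{\tau_0}-X_{\tau_+}\}.$$

Let $Y$ be any of these three variables. It has mean at most $(1-k)v$ and centered $L^4$ norm at most $3v$. The elementary inequality $(z-a)^+\le z^4/(9a^3)$, valid for $a>0$, gives

$$\mathbb E(Y-5v)^+\le\mathbb E\big(Y-\mathbb EY-(k+4)v\big)^+\le\frac{9v}{(k+4)^3}.$$

There are at most six such variables for each $k$. Hence

$$\mathbb EF_r\le5v+54v\sum_{k\ge0}(k+4)^{-3}\le8v,$$

which proves (5).

*Step 2: removing the bound.* Put $r_k=2^k\sigma$. Let $A_k$ be the event that $k\ge0$ is the least integer with $|y_J|\le r_k$. On $A_k$, taking $\tau=c_J$ shows that

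$$u\cdot y_J-\beta c_J-V\le F_{r_k}(u).$$

Since $\mathbb Ec_J=0$, (5) and Hölder's inequality give

$$\mathbb E[u\cdot y_J]-V\le\sum_k\mathbb E[F_{r_k}\mathbf1_{A_k}]\le16\kappa\sum_kr_k\Pr A_k+2\kappa\sum_kr_k(\Pr A_k)^{3/4}.$$

The first sum is at most $\sigma+2\mathbb E|y_J|\le3\sigma$. By Chebyshev's inequality, $\Pr A_k\le4^{1-k}$ for $k\ge1$. So the second sum is at most $\sigma\big(1+2/(1-2^{-1/2})\big)<8\sigma$. The total is at most $64\kappa\sigma$.

### Gaussian priors

Here it is enough to discard one dimension's worth of information about $u$. The bisection method below is that of Payne and Weinberger (1960). A related loss of just one dimension occurs in the cheap-talk equilibria of Chakraborty and Harbaugh (2010).

**Claim.** *Let $u$ be standard Gaussian, let $q(u)$ be integrable, and let $\varepsilon>0$. There is a finite partition of $\mathbb R^n$ into convex cells such that $\mathbb E[q\mid C]=\mathbb Eq$ for every cell $C$, and*

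$$\mathbb E|u-\bar u|^2\le1+\varepsilon,$$

*where $\bar u$ is the conditional mean of $u$ given its cell.*

*Proof.* Begin with the single cell $\mathbb R^n$. In each round, split every cell $C$ as follows. Let $\nu_1\ge\nu_2\ge\dots$ be the eigenvalues of the covariance matrix of $u$ given $C$. For a unit vector $\theta$ in the span of the first two eigenvectors, put $Z_\theta=\theta\cdot(u-\bar u)$. The function

$$\theta\mapsto\mathbb E\big[(q-\mathbb Eq)\mathbf1_{Z_\theta>0}\mid C\big]$$

is continuous and odd on a circle, so it vanishes at some $\theta$. Split $C$ along $Z_\theta=0$. Both parts are convex, have positive probability, and satisfy the condition on $q$.

The split reduces $\mathbb E[|u-\bar u|^2\mid C]$ by the variance of the new conditional mean, which is at least $(\mathbb E[|Z_\theta|\mid C])^2$. Given $C$, the variable $Z_\theta$ is log-concave, so its $L^1$ and $L^2$ norms agree up to an absolute constant (Borell 1974). The reduction is thus at least $c_0\nu_2$, for an absolute $c_0>0$.

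Initially $\mathbb E|u-\bar u|^2=n$, and this quantity stays nonnegative. So in some round the probability-weighted average of $\nu_2$ over the cells is at most $\varepsilon/n$. A standard Gaussian conditioned on a convex set has covariance at most the identity (Brascamp and Lieb 1976), so $\nu_1\le1$ in every cell. In that round, $\mathbb E|u-\bar u|^2\le1+(n-1)\varepsilon/n$. ∎

Let $q(u)$ be the right derivative of $\tau\mapsto H_\tau(u)$ at 0. By concavity it lies between 0 and $(H_0-H_{\min c})/|\min c|$, so it is integrable. Concavity also gives, for every $j$,

$$u\cdot y_j\le H_{c_j}(u)\le H_0(u)+q(u)c_j.\tag{6}$$

Take the partition supplied by the claim. Given the cell of $u$, draw $J'$ from the conditional distribution of $J$, independently of $u$. Then

$$\mathbb E[q(u)c_{J'}]=\mathbb Eq\cdot\mathbb Ec_J=0,\qquad\mathbb E[u\cdot y_{J'}]=\mathbb E[\bar u\cdot y_J].$$

Put $j=J'$ in (6), take expectations, and apply Cauchy–Schwarz:

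$$V\ge\mathbb E[\bar u\cdot y_J]=\mathbb E[u\cdot y_J]-\mathbb E[(u-\bar u)\cdot y_J]\ge\mathbb E[u\cdot y_J]-\sqrt{1+\varepsilon}\,\sigma.$$

Letting $\varepsilon\to0$ completes the proof of Lemma 3. ∎
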